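# THE PRICE OF REFITTING A BASELINE IN PRIVATE MEDIAN REGRESSION: ALGORITHMS AND OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A measured signal usually rides on a baseline, such as an offset, a drift or a periodic component. When only the regression coefficients are published, it is tempting to refit this baseline without noise inside a private algorithm. We determine what such a refit costs in median regression. An intercept costs only a constant factor. For a polynomial or Fourier baseline with $k\ge2$ coefficients, however, one changed record can reverse $\Theta(n^{1-1/k})$ of the $n$ residual signs. No algorithm escapes this instability. With unbounded responses and a fixed number of published coefficients, the optimal excess risk under $\mu$-Gaussian differential privacy is $\Theta((\mu n)^{-1/k})$, with constants independent of $k$. We give three algorithms: DP-Refit is optimal in $n$, DP-Dither is optimal in both $n$ and $\mu$, and DP-Anchor is nearly optimal in the dimension when the responses are bounded.

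***Index Terms*—** Gaussian Differential Privacy, Median Regression, Nuisance Parameters, Regression Rank Scores

## 1. INTRODUCTION

Physiological and sensor recordings are sensitive, and they often contain gross errors. This makes private median regression a natural tool for them. Chen, Cao, Tang and Miao [1] proposed three algorithms for this task under Gaussian differential privacy [2], and fitted an electrocardiogram by a Fourier series of order seven.

Their DP-SGD algorithm has an unusual step. The slopes receive noisy updates, but the intercept is recomputed without noise as the mean residual. This step reads the data again, so it is not post-processing, and its result cannot be published. Even if it is withheld, one response can move the mean past all the others and reverse every sign in the gradient. Refitting by the median repairs this. We ask how far the repair extends: can a trend, or the Fourier series of [1], also be refitted at no cost?

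Let $W$ be a space of baselines. We wish to publish $\beta\in\mathbb R^d$ that nearly minimizes

$$F(\beta)=\min_{f\in W}\frac1n\sum_{i=1}^n|Y_i-X_i^{\mathrm T}\beta-f(t_i)|. \tag{1}$$

General private risk minimization [3] estimates $f$ along with $\beta$, and its error bound grows linearly with the range of the responses. Without a range, even an approximate median cannot be published [4]. Methods that withhold nuisance parameters rely on local stability of the fit [5, 6], or on a strongly convex inner problem with bounded solutions [7]. The closest work, by Lowy and Liu [7], also solves the inner problem without noise, and its upper and lower bounds grow with the inner diameter. None of these results gives a worst-case error for (1) that tends to zero uniformly in the responses. We show that such a guarantee exists and find its rate.

## 2. BACKGROUND AND DEFINITIONS

The times $t_i=i/n$, $1\le i\le n$, are public. Each record $(X_i,Y_i)$ satisfies $\|X_i\|_2\le1$ and $|Y_i|\le B$. Our lower-bound examples also satisfy the condition $\|X_i\|_1\le1$ of [1]. Outputs and minima over $\beta$ are restricted to $\|\beta\|_2\le R$. Throughout, $R\le B\le\infty$, $0<\mu\le1$, $k=\dim W$ and $n\ge\max(k,2)$. The letters $c,C$ denote positive absolute constants.

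**Definition 2.1.** *Datasets are neighbors if they differ in one record. A mechanism is $\mu$-GDP if, at every level, testing between its outputs on two neighbors is at least as hard as testing $N(0,1)$ against $N(\mu,1)$.*

**Definition 2.2.** *The excess risk is $\mathrm{Exc}(\beta)=F(\beta)-\min F$. The optimal excess risk $\mathcal E$ is the infimum, over $\mu$-GDP mechanisms $\hat\beta$, of the supremum of $\mathbb E\,\mathrm{Exc}(\hat\beta)$ over datasets.*

**Definition 2.3.** *The space $W$ is standard if it consists of the polynomials of degree less than $k$, or of the Fourier series of period 1 and order at most $(k-1)/2$, with $k$ odd. For $k\ge2$, the size $n$ is admissible if $n^{1-1/k}\ge200k$ and $n$ is divisible by $2^k$ in the polynomial case, or by 2 in the Fourier case.*

Write $\|f\|=\max_{[0,1]}|f|$, and let $\|\cdot\|_*$ be the dual norm on linear functionals on $W$. The functional $\delta_i(f)=f(t_i)$ has $\|\delta_i\|_*\le1$.

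As in [1], we use the Huber function $\rho_\gamma$, with $\rho_\gamma(0)=0$ and derivative $\psi_\gamma(r)=\max(-1,\min(1,r/\gamma))$. For a functional $\xi$, called a tilt, put

$$Q(\beta,f)=\sum_i\rho_\gamma(Y_i-X_i^{\mathrm T}\beta-f(t_i)),\qquad P_\xi(\beta)=\min_{f\in W}\{Q(\beta,f)+\xi(f)\}.$$

When this minimum is attained at $f$, the *scores* are $u_i(\beta,\xi)=\psi_\gamma(Y_i-X_i^{\mathrm T}\beta-f(t_i))$. They are smoothed residual signs, or centered regression rank scores [8]. They do not depend on the choice of minimizer (Section 7.1), and

$$\sum_iu_i\delta_i=\xi,\qquad \nabla P_\xi(\beta)=-\sum_iu_iX_i. \tag{2}$$

All three algorithms use $\gamma=R/n$. Since $0\le|r|-\rho_\gamma(r)\le\gamma/2$,

$$n\,\mathrm{Exc}(\beta)\le P_0(\beta)-\min P_0+R/2. \tag{3}$$

We need two standard lemmas.

**Lemma 2.1** [2]. *Adding $N(0,(\Delta/\mu)^2I)$ to a statistic of $l_2$ sensitivity $\Delta$ is $\mu$-GDP. Squared GDP parameters add under adaptive composition. On datasets differing in $m$ records, the output laws $p,p'$ of a $\mu$-GDP mechanism satisfy $\int\min(dp,dp')\ge2\Phi(-m\mu/2)$.*

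Given a data-dependent vector field $g$, let $\mathrm{GD}(g,\Delta,\mu)$ be the average iterate of $T=n^2$ steps of projected gradient descent from 0. Each step uses $g$ plus fresh $N(0,T\Delta^2\mu^{-2}I)$ noise. The step size is $R/(G\sqrt T)$, where $G^2=n^2+dT\Delta^2/\mu^2$.

**Lemma 2.2.** *Let $P$ be convex and differentiable. Suppose that at every $\beta$ we have $\|g\|_2\le n$ and $\|g-\nabla P\|_2\le b$, and that $g$ has $l_2$ sensitivity at most $\Delta$. Then $\hat\beta=\mathrm{GD}(g,\Delta,\mu)$ is $\mu$-GDP, and*

$$\mathbb EP(\hat\beta)-\min P\le R\,(1+\Delta\sqrt d/\mu+2b).$$

Privacy follows from Lemma 2.1. The error is at most the usual average regret $RG/\sqrt T$, plus $2Rb$ for the bias.

## 3. ALGORITHMS

This section presents the three algorithms and their guarantees. Proofs are in the appendix. Unless stated otherwise, $W$ is standard, and

$$\omega(M)=30\,n\,(M/n)^{1/k}.$$

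### 3.1. Algorithm 1: DP-Refit

The first algorithm is a full-batch repair of the DP-SGD of [1]. It refits the baseline under the regression loss itself and never publishes it.

> **Algorithm 1: DP-Refit**
> **Input:** the dataset, $W$, $R$, $\mu$.
> At a given $\beta$, refit $f$ exactly and set $g(\beta)=-\sum_iu_i(\beta,0)X_i$.
> **Return** $\mathrm{GD}(g,\Delta,\mu)$ with $\Delta=2+\omega(2)$.

**Theorem 3.1.** *For every $\gamma>0$, the sensitivity of $g$ is at most $2+\omega(2)\le62\,n^{1-1/k}$. Hence DP-Refit is $\mu$-GDP, with expected excess risk at most $2R\Delta\sqrt d/(\mu n)$.*

*Conversely, let $k\ge2$ and let $n$ be admissible. For every $B$ and all sufficiently small $\gamma$, there are neighbors on which at least $n^{1-1/k}/40$ scores switch between $+1$ and $-1$, and $g(0)$ changes by at least $n^{1-1/k}/20$.*

*If instead $W$ has one free intercept for each group of a public partition, then $\Delta=4$ suffices, whatever the number of groups.*

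The proof compares the sums of $|f(t_i)|$ over two sets of indices. Such comparisons are classical in the breakdown theory of $L_1$ regression [9, 10], which asks how many responses must change to make the fit unbounded. Here we count the signs reversed by a single change.

### 3.2. Algorithm 2: DP-Dither

One record can reverse about $\omega(1)$ signs, but $m$ records reverse only $O(m^{1/k}\omega(1))$. We exploit this concavity by averaging the scores over tilted fits, which spreads a sudden jump over many neighboring datasets.

The tilt has the form used in objective perturbation [11], but it is averaged out. For an intercept, the averaging gives a form of composite quantile regression [12]. Accepting some bias to lower the sensitivity is also the idea behind Lipschitz extensions [13].

> **Algorithm 2: DP-Dither**
> **Input:** the dataset, $W$, $R$, $\mu$.
> Set $\sigma=4k\sqrt d/\mu$. If $\omega(\sigma+1)\ge n-1$, **return** 0.
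> Set $g(\beta)=-\sum_i\mathbb E_\xi[u_i(\beta,\xi)]X_i$, with $\xi$ uniform on $\{\|\xi\|_*\le\sigma\}$.
> **Return** $\mathrm{GD}(g,\Delta,\mu)$ with $\Delta=2+4k\,\omega(\sigma+1)/\sigma$.

**Theorem 3.2.** *DP-Dither is $\mu$-GDP. For every dataset, with no bound on the responses,*

$$\mathbb E\,\mathrm{Exc}(\hat\beta)\le600\,R\left(\frac{\sqrt d}{\mu n}\right)^{1/k}.$$

Each tilted fit is a convex program in $k$ variables. Replacing the expectation by $K$ fresh samples per step changes the output law by at most $n\mu/(2\Delta\sqrt K)$ in total variation. This follows from the chain rule for relative entropy and Pinsker's inequality.

### 3.3. Algorithm 3: DP-Anchor

When $d$ is large and $B$ is finite, it can be better to choose one baseline privately and keep it fixed. This baseline need only be nearly stationary, even if its loss is far from optimal. We choose it by the exponential mechanism [14], with a slope criterion in the spirit of [15].

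> **Algorithm 3: DP-Anchor**
> **Input:** the dataset, $W$, $R$, $\mu$, $B<\infty$.
> Set $B_1=5\cdot30^kB$, $H(f)=\min_\beta Q(\beta,f)$ and $h(f)=\sup_{q\in W}\dfrac{H(f)-H(q)}{\|f-q\|+2R}$.
> Draw $\hat f$ from $\{\|f\|\le2B_1\}$ with density proportional to $e^{-\mu h(f)/8}$.
> **Return** $\mathrm{GD}(\nabla_\beta Q(\cdot,\hat f),\,2,\,\mu/\sqrt2)$.

**Theorem 3.3.** *DP-Anchor is $\mu$-GDP, and*

$$\mathbb E\,\mathrm{Exc}(\hat\beta)\le CR\left[\frac{\sqrt d}{\mu n}+\left(\frac{\log(2Bn/R)}{\mu n}\right)^{1/k}\right].$$

We make no claim about the running time of the sampling step.

## 4. LOWER BOUNDS AND COMPARISON

**Polynomial and Fourier baselines.** The next theorem compares these guarantees with those of all private mechanisms.

**Theorem 4.1.** *Let $W$ be standard with $k\ge2$, let $n$ be admissible, and let $\mu n\ge\max(2d,32)$. Put $\Lambda=\min\{\sqrt d,\log(2Bn/R)\}$. Then*

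$$\mathcal E\ge c\left[\frac{R\sqrt d}{\mu n}+\min\left\{\frac{c^kB}{\mu n},\ R\Big(\frac1{\mu n}\Big)^{1/k}\right\}\right],$$

$$\mathcal E\le C\left[\frac{R\sqrt d}{\mu n}+\min\left\{\frac{C^kB}{\mu n},\ R\Big(\frac\Lambda{\mu n}\Big)^{1/k}\right\}\right].$$

For fixed $k$ and $d$, the optimal risk grows linearly in $B$ until $B$ is of order $R(\mu n)^{1-1/k}$, and then stays at that order. For $B=\infty$, excess risk $\epsilon R$ requires $\mu n\ge(c/\epsilon)^k$, even when only one coefficient is published. Table 1 lists some cases. These are worst-case statements with unoptimized constants, and we report no experiments.

**Table 1.** Orders for unbounded responses and fixed $d$ and $R$

| Baseline | Sensitivity after an exact refit | Optimal excess risk |
|---|---|---|
| Intercept or group intercepts | at most 4 | $O((\mu n)^{-1})$ |
| Linear trend | $n^{1/2}$ | $(\mu n)^{-1/2}$ |
| Cubic trend | $n^{3/4}$ | $(\mu n)^{-1/4}$ |
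| Fourier series of order 7 | $n^{14/15}$ | $(\mu n)^{-1/15}$ |

**Other smooth baselines.** In general, the exponent is determined by the order to which a baseline can vanish.

**Theorem 4.2.** *Let $W\subset C^\infty[0,1]$ have dimension $k$. Let $\nu$ be the largest order of a zero of a nonzero member of $W$, and suppose $1\le\nu<\infty$. If $B=\infty$ and $\mu n$ exceeds a constant depending on $W$, then*

$$c_WR\Big(\frac1{\mu n}\Big)^{1/(\nu+1)}\le\mathcal E\le C_WR\Big(\frac{\sqrt d}{\mu n}\Big)^{1/(\nu+1)}.$$

By linear algebra $\nu\ge k-1$, so no such space has a better exponent than the standard ones. Some are worse. The cosine basis $\{\cos\pi jt:0\le j<k\}$ has $\nu=2k-2$, and hence exponent $1/(2k-1)$.

## 5. CONCLUSION

Intercepts can be refitted without noise in private median regression, provided that they are fitted by medians and withheld. For a polynomial or Fourier baseline with $k$ coefficients and unbounded responses, the optimal rate $1/(\mu n)$ is replaced by its $k$-th root. Averaging over tilted refits attains this rate. For fixed $k$ and growing $d$, our bounds differ by at most the factor $\Lambda^{1/k}$, and we do not know whether this factor is necessary.

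## 7. APPENDIX

### 7.1. Details of DP-Refit

We begin with a classical Remez-type estimate, proved here to fix the constant.

**Lemma 7.1.** *Let $W$ be standard, $k\ge2$, $0\ne f\in W$ and $0<\epsilon<1$. Then $E=\{t\in[0,1]:|f(t)|\le\epsilon\|f\|\}$ is covered by at most $2k$ intervals of total length at most $11\epsilon^{1/(k-1)}$.*

*Proof.* Each component of $E$ contains a solution of $|f|=\epsilon\|f\|$, and there are fewer than $2k$ solutions.

Write $|f(t)|$ as a constant times at most $k-1$ factors $\phi(t)=|z(t)-w|$, where $w\in\mathbb C$ and $z(t)=t$ or $e^{2\pi\mathrm it}$. Let $t_*$ minimize $\phi$ on $[0,1]$. Let $D(t)$ be the distance from $t$ to $t_*$, taken modulo 1 in the Fourier case.

For polynomials, $D(t)\le\min(1,\phi(t))$ and $\max\phi\le1+\phi(t)$. For Fourier series, $4D(t)\le|z(t)-z(t_*)|\le2\phi(t)$, $D(t)\le1/2$ and $\max\phi\le2+\phi(t)$. In both cases $\phi(t)\ge\frac12D(t)\max\phi$.

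If $|E|>0$, the mean of $\log D$ over $E$ is at least $\log(|E|/(2e))$. Averaging $\log(|f|/\|f\|)$ over $E$ therefore gives $\epsilon\ge(|E|/(4e))^{k-1}$. Finally, $4e<11$. □

**Lemma 7.2.** *Let $w\in[0,2]^n$, $0\ne q\in W$ and $M\ge1$. If $\sum_iw_i|q(t_i)|\le M\|q\|$, then $\sum_iw_i\le\omega(M)$.*

*Proof.* The cases $k=1$ and $M\ge n$ are immediate. Otherwise put $\epsilon=(M/n)^{(k-1)/k}$. By Lemma 7.1, at most $11n\epsilon^{1/(k-1)}+2k$ indices have $|q(t_i)|\le\epsilon\|q\|$. The other indices have total weight at most $M/\epsilon$. Hence $\sum_iw_i\le23n(M/n)^{1/k}+4k$. It remains to note that $4k\le6k^{1-1/k}\le6n^{1-1/k}$. □

Suppose that one record has scores $u_i,u_i'$ under two baselines $f,f'$ at the same $\beta$, and let $q=f'-f$. Since $\psi_\gamma$ is nondecreasing,

$$(u_i-u_i')q(t_i)=|u_i-u_i'|\,|q(t_i)|,\qquad\text{and } u_i=u_i'\text{ if }q(t_i)=0. \tag{4}$$

For two minimizers with the same tilt, these terms sum to zero by stationarity. The scores are therefore unique.

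For $\gamma=0$, by the scores of an untilted optimal fit we mean any $u\in[-1,1]^n$ that satisfies $\sum_iu_i\delta_i=0$ and equals the residual sign wherever the residual is nonzero.

**Lemma 7.3.** *Let $k\ge2$, let $n$ be admissible, and let $1\le m\le n/16$ be an integer. Put $\alpha=(m/n)^{1/k}$, and let $0<\tau\le\frac B4(\alpha/200)^{k-1}$ with $B$ finite. There are signs $s_i$ and response vectors $Y,Y'\in[-B,B]^n$, differing in $m$ entries, such that:*

*(a) $\sum_is_i\delta_i=0$, and $s_iY_i\ge\tau$ for all $i$;*

*(b) for $0\le\gamma\le\tau$, the scores $u'$ of $Y'$ at $\beta=0$, $\xi=0$ satisfy $u_i'=-s_i$ for at least $n\alpha/40$ indices.*

*Proof.* In the Fourier case take $s_i=(-1)^i$. In the polynomial case take the Thue–Morse signs, which annihilate polynomials of degree less than $k$ on each successive block of length $2^k$ (Prouhet's identity). In both cases $\sum_is_i\delta_i=0$ and $s_{2l-1}=-s_{2l}$.

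Let $N$ be the largest even integer not exceeding $n\alpha/7$, and let $I=\{1,\dots,N\}$. Choose a set $J$ of $m$ indices with $s_j=-1$ and $t_j\in[1/2,3/4]$. There are at least $n/8-1\ge m$ such indices. Put $Y_i=\tau s_i$ on $I$ and $Y_i=Bs_i$ elsewhere, so that (a) holds. Obtain $Y'$ by changing the entries in $J$ to $+B$.

Let $f$ be an optimal baseline for $Y'$. We claim that $\|f\|\ge B/2$. Otherwise $u'=s$ outside $I\cup J$, and $u'=1$ on $J$. Take $q(t)=t^{k-1}$ or $q(t)=\sin^{k-1}(\pi t)$, whichever belongs to $W$. Then

$$0=\sum_i(u_i'-s_i)q(t_i)\ge2m\,2^{-(k-1)}-2N(\pi N/n)^{k-1}>0,$$

because $(N/n)^k\le7^{-k}m/n$. This contradiction proves the claim.

By Lemma 7.1 with $\epsilon=4\tau/B$, the set $\{|f|\le2\tau\}$ is covered by at most $2k$ intervals of total length at most $11\alpha/200$. An interval of length $\ell$ meets at most $(n\ell+3)/2$ of the segments $[t_{2l-1},t_{2l}]$. Hence the number of pairs in $I$ whose segment avoids this set is at least

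$$\frac{n\alpha}{14}-1-\frac{11n\alpha}{400}-3k\ge\frac{n\alpha}{40},$$

where we used $n\alpha\ge200k$. On such a pair, both residuals have the same sign and exceed $\tau\ge\gamma$ in magnitude. The two values of $s$ are opposite, so one index of the pair has $u_i'=-s_i$. □

**Proof of Theorem 3.1**

*Proof.* Let two neighbors differ at $j$, and let $q=f'-f$ be the difference of their fits. If $q=0$, the scores agree outside $j$. Otherwise (2) and (4) give

$$\sum_{i\ne j}|u_i-u_i'|\,|q(t_i)|=-(u_j-u_j')q(t_j)\le2\|q\|.$$

By Lemma 7.2, $\sum_{i\ne j}|u_i-u_i'|\le\omega(2)$. Record $j$ itself changes $g$ by at most 2. Privacy and accuracy follow from Lemma 2.2 and (3).

For group intercepts, only the scores in the group of $j$ change. Those other than $u_j$ all move in one direction, and the group sum stays zero. Their total change is thus at most 2, which gives $\Delta=4$.

For the converse, we may take $B$ finite. Apply Lemma 7.3 with $m=1$. In both datasets put $X_i=s_ie_1$ at the indices with $u_i'=-s_i$, and $X_i=0$ elsewhere. This choice does not affect the fits at $\beta=0$. By (a), the scores of $Y$ are $s$. If $a$ scores are reversed, the two gradients are $-ae_1$ and $ae_1$. □

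### 7.2. Details of DP-Dither

**Lemma 7.4.** *Let $M\ge1$ and $\omega(M)<n-1$. For $\|\xi\|_*\le M$, the tilted fit exists, its scores are continuous in $\xi$, and*

$$\|u(\beta,\xi)-u(\beta,0)\|_1\le\omega(M).$$

*The same holds after any one record is deleted.*

*Proof.* Lemma 7.2 with weights in $\{0,1\}$ shows that $\sum_{i\ne j}|q(t_i)|>M\|q\|$ for all $j$ and all $q\ne0$. By compactness of the unit sphere of $W$, the tilted objective is coercive, uniformly in $\xi$. Minimizers therefore exist and are bounded, and uniqueness of the scores gives continuity.

Let $q$ be the untilted fit minus the tilted one. By (2) and (4),

$$\sum_i|u_i(\beta,\xi)-u_i(\beta,0)|\,|q(t_i)|=\xi(q)\le M\|q\|.$$

If $q=0$, the scores agree. Otherwise apply Lemma 7.2. □

The next lemma is the key step. Fix $\beta$ and $j$. Let $u_{-j}(\xi)$ be the scores of the records other than $j$, and let $v(\xi)$ be their scores when record $j$ is deleted.

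**Lemma 7.5.** *If $\omega(\sigma+1)<n-1$ and $\xi$ is uniform on $\{\|\xi\|_*\le\sigma\}$, then*

$$\|\mathbb Eu_{-j}(\xi)-\mathbb Ev(\xi)\|_1\le2k\,\omega(\sigma+1)/\sigma.$$

*Proof.* The stationarity condition in (2) is sufficient for optimality, so

$$u_{-j}(\xi)=v(\xi-u_j(\xi)\delta_j). \tag{5}$$

We may assume $\delta_j\ne0$. Consider a chord $\{\xi_0+a\delta_j:a_0\le a\le a_1\}$ of the ball. Write $p(a)$ for the value of $u_j$ along it, and put $b(a)=a-p(a)$.

Take two parameters $a,\tilde a$ with fits $f,\tilde f$, and let $q=\tilde f-f$. Summing (4) over $i\ne j$ gives $(b(a)-b(\tilde a))q(t_j)\ge0$. Applying (4) at $j$ gives $(p(a)-p(\tilde a))q(t_j)\ge0$, with $q(t_j)\neq0$ whenever $p(a)\ne p(\tilde a)$. So the increments of $b$ and $p$ never have opposite signs. They sum to $a-\tilde a$, so both functions are nondecreasing and 1-Lipschitz.

Put $V(a)=v(\xi_0+a\delta_j)-v(0)$. By Lemma 7.4, $\|V\|_1\le\omega(\sigma+1)$ on $[a_0-1,a_1+1]$. Since $b'+p'=1$ almost everywhere,

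$$\int_{a_0}^{a_1}V(b(a))\,da=\int_{b(a_0)}^{b(a_1)}V(a)\,da+\int_{a_0}^{a_1}V(b(a))\,p'(a)\,da.$$

Each endpoint moves by at most 1, and $\int p'\le2$. Therefore

$$\Big\|\int_{a_0}^{a_1}\big[V(b(a))-V(a)\big]\,da\Big\|_1\le4\,\omega(\sigma+1).$$

Choose coordinates in which $\delta_j$ is the first basis vector. Let $A$ be the $(k-1)$-dimensional volume of the projection of the ball along $\delta_j$. The ball contains $\pm\sigma\delta_j$, so its Steiner symmetrization contains a double cone of volume $2\sigma A/k$. Now integrate the last bound over all chords, use (5), and divide by the volume of the ball. □

**Proof of Theorem 3.2**

*Proof.* Suppose that $\omega(\sigma+1)<n-1$. Neighbors differing at $j$ have the same $v$. By Lemma 7.5, their averaged scores outside $j$ differ by at most $4k\omega(\sigma+1)/\sigma$ in $l_1$ norm. Hence $g$ has sensitivity at most $\Delta$. By Lemma 7.4, $\|g-\nabla P_0\|_2\le\omega(\sigma)$. Lemma 2.2 and (3) give privacy and

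$$n\,\mathbb E\,\mathrm{Exc}(\hat\beta)\le R\Big(\frac32+\frac{2\sqrt d}\mu+3\,\omega(\sigma+1)\Big)\le4R\,\omega(\sigma+1).$$

If $\omega(\sigma+1)\ge n-1$, the last bound still holds, because $\mathrm{Exc}(0)\le R$. Finally, $\sigma+1\le5k\sqrt d/\mu$ and $(5k)^{1/k}\le5$. □

### 7.3. Details of DP-Anchor

**Proof of Theorem 3.3**

*Proof.* For neighbors differing at $j$, the function $H-H'$ is within $2R$ of the 2-Lipschitz function $f\mapsto\rho_\gamma(Y_j-f(t_j))-\rho_\gamma(Y_j'-f(t_j))$. Its increment between $f$ and $q$ is therefore at most $2\|f-q\|+4R$ in magnitude. So $h$ has sensitivity at most 2, and $\hat f$ is $(\mu/2,0)$-differentially private [14]. An $(\epsilon,0)$-private mechanism is $\sqrt{\pi/2}\,\epsilon$-GDP [16]. Composition now proves privacy.

If $n\le30^k$, accuracy follows from $\mathrm{Exc}\le2R$. Assume $n>30^k$, and let $f^*$ minimize $H$. Comparison with the zero baseline gives

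$$\sum_i|f^*(t_i)|\le2n(B+R)+n\gamma/2\le5nB.$$

Lemma 7.2 with unit weights gives $\sum_i|f^*(t_i)|\ge30^{-k}n\|f^*\|$. Thus $\|f^*\|\le B_1$.

Since $H$ is $n$-Lipschitz, $0\le h\le n$ everywhere, and $h\le1$ within distance $R/n$ of $f^*$. Comparing volumes gives

$$\Pr\{h(\hat f)>1+z\}\le(2B_1n/R)^ke^{-\mu z/8}.$$

So $M=1+h(\hat f)$ satisfies $\mathbb EM\le Ck^2\log(2Bn/R)/\mu$.

By the definition of $h$, we have $H(q)+M\|q-\hat f\|\ge H(\hat f)-2RM$ for all $q$. Let $q^*$ minimize the left side. Its optimality condition provides a tilt $\xi$ with $-\xi\in\partial H(q^*)$, $\|\xi\|_*\le M$ and $\xi(q^*-\hat f)=M\|q^*-\hat f\|$. Consequently

$$\min(H+\xi)=H(q^*)+\xi(q^*)\ge H(\hat f)+\xi(\hat f)-2RM.$$

Put $Z=Q(\hat\beta,\hat f)-H(\hat f)\ge0$, and suppose that $\omega(M)<n-1$. Since $\min P_\xi=\min(H+\xi)$, we obtain $P_\xi(\hat\beta)-\min P_\xi\le Z+2RM$. By (2) and Lemma 7.4, $P_\xi-P_0$ is $\omega(M)$-Lipschitz. Hence

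$$P_0(\hat\beta)-\min P_0\le Z+2RM+2R\,\omega(M)\le Z+4R\,\omega(M).$$

If $\omega(M)\ge n-1$, the final bound holds because the left side is at most $2Rn$. Lemma 2.2 gives $\mathbb EZ\le4R\sqrt d/\mu$. The result follows from (3), Jensen's inequality for the concave function $\omega$, and the boundedness of $(Ck^2)^{1/k}$. □

### 7.4. Details of the lower bounds

Here $m=\lceil1/\mu\rceil$, so that $1\le m\mu\le2$. We use weak duality: if $u\in[-1,1]^n$ and $\sum_iu_i\delta_i=0$, then

$$nF(\beta)\ge\sum_iu_i(Y_i-X_i^{\mathrm T}\beta). \tag{6}$$

Equality holds when $u$ agrees with the signs of all nonzero residuals of some baseline.

**Proof of Theorem 4.1**

*Proof.* For the lower bound we may take $B$ finite, since $\mathcal E$ is nondecreasing in $B$. Apply Lemma 7.3 with $\gamma=0$ and $\tau=\min\{R,\frac B4(\alpha/200)^{k-1}\}$. In both datasets put $X_i=s_ie_1$ at the $a\ge n\alpha/40$ reversed indices, and $X_i=0$ elsewhere.

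For $Y$, inequality (6) with $u=s$ is tight at $\beta=\tau e_1$. For $Y'$, inequality (6) with $u=u'$ is tight at $\beta=0$. Hence, for every $\beta$,

$$n\,\mathrm{Exc}(\beta)\ge a(\tau-\beta_1),\qquad n\,\mathrm{Exc}'(\beta)\ge a\beta_1.$$

The two excess risks are nonnegative and sum to at least $a\tau/n$. By Lemma 2.1, on one of the two datasets the expected excess risk is at least

$$\Phi(-1)\frac{a\tau}n\ge\frac1{260}\min\Big\{R(\mu n)^{-1/k},\ \frac{200^{-k}B}{\mu n}\Big\}.$$

For the term in $\sqrt d$ we use Assouad's argument. Draw $z$ uniformly from $\{\pm1\}^d$ and put $Y_i=Rs_i$. Assign $m$ records to each coordinate $l$, with $X_i=z_ls_ie_l$, and set the remaining $X_i$ to 0. This is possible because $md\le n$. By (6), $nF(\beta)=nR-mz^{\mathrm T}\beta$ on the ball, so

$$n\,\mathrm{Exc}(\beta)\ge\frac{m\sqrt d}{2R}\Big\|\beta-\frac{Rz}{\sqrt d}\Big\|_2^2\ge\frac{mR}{2\sqrt d}\,\#\{l:z_l\beta_l\le0\}.$$

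Changing $z_l$ changes $m$ records, so $\Pr\{z_l\hat\beta_l\le0\}\ge\Phi(-1)$. Thus $\mathcal E\ge\Phi(-1)R\sqrt d/(2\mu n)$. Averaging the two lower bounds proves the first inequality.

For the second, Theorems 3.2 and 3.3 give the term with $\Lambda$. The term with $C^kB$ is trivial if $n\le30^k$. Otherwise it follows from ordinary noisy descent on $Q$, as follows. Represent $f$ in an orthonormal basis of $W\subset L^2[0,1]$, with coefficients in the ball of radius $B_1$. This ball contains $f^*$ by Section 7.3. The Legendre and Fourier bases give each record a gradient of norm at most $k$ in these coefficients. Update $\beta$ and $f$ together, each with its own step size and budget $\mu/\sqrt2$. The two regret bounds of Lemma 2.2 add, giving expected excess at most $C(R\sqrt d+B_1k^{3/2})/\mu$ for $Q$. Since $P_0(\hat\beta)\le Q(\hat\beta,\hat f)$ and $\min P_0=\min Q$, inequality (3) completes the proof. □

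**Proof of Theorem 4.2**

*Proof.* In this proof, constants may depend on $W$. By compactness, $\max_{r\le\nu}|f^{(r)}(t)|$ is bounded away from zero over $\|f\|=1$ and $t\in[0,1]$. These derivatives are equicontinuous. So $[0,1]$ splits into boundedly many intervals such that, for each such $f$ and each interval, some $r\le\nu$ has $|f^{(r)}|\ge c$ throughout the interval.

Let $\epsilon<c$. If $r=0$, the set $\{|f|\le\epsilon\}$ misses the interval. If $r\ge1$, Rolle's theorem shows that $f$ takes each value at most $r$ times there. Moreover, the sublevel estimate [17] bounds the measure of $\{|f|\le\epsilon\}$ there by $C(\epsilon/c)^{1/r}$. Thus nonzero members of $W$ have boundedly many zeros, and Lemma 7.1 holds with exponent $1/\nu$ and new constants.

Lemma 7.2 then holds with $\omega(M)=Cn(M/n)^{1/(\nu+1)}$. Section 7.2 uses the structure of $W$ only through that lemma. So DP-Dither with this $\omega$ gives the upper bound.

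For the lower bound, let $q\in W$ have a zero of order $\nu$ at $t_*$. After changing its sign if needed, $q\ge c$ on a closed interval not containing $t_*$. Let $J$ consist of $m$ indices with times in that interval. Let $I$ consist of the $N=\lfloor c'n(m/n)^{1/(\nu+1)}\rfloor$ indices with times nearest $t_*$. For small $c'$, these sets are disjoint and $\sum_I|q(t_i)|\le\sum_Jq(t_j)$.

Let $f$ minimize $\sum_I|f(t_i)|$ subject to $\sum_Jf(t_j)=1$. The optimal value $\kappa$ lies in $[0,1]$. By linear programming duality there is $v\in[-1,1]^I$ with

$$\sum_Iv_i\delta_i=\kappa\sum_J\delta_j,\qquad v_i=\operatorname{sign}f(t_i)\text{ whenever }f(t_i)\ne0.$$

On the indices outside $I\cup J$, choose a vertex $s$ of the polytope $\{s:|s_i|\le1,\ \sum s_i\delta_i=0\}$. At most $k$ of its entries have $|s_i|<1$. Call these entries fractional.

For large $L$, define two datasets. Put $Y_i^\pm=0$ on $I$. Put $Y_i^\pm=\pm Lf(t_i)$ on $J$ and at the fractional entries. Put $Y_i^\pm=2L\|f\|s_i$ elsewhere. In both datasets put $X_i=v_ie_1$ at the $a\ge N-C$ indices of $I$ where $f(t_i)\ne0$, and $X_i=0$ elsewhere.

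Let $u^\pm$ equal $\mp v$ on $I$, $\pm\kappa$ on $J$, and $s$ elsewhere. Then $\sum_iu_i^\pm\delta_i=0$. For large $L$, the baseline $\pm Lf$ makes (6) tight for all $\|\beta\|_2\le R$. Hence $nF^\pm(\beta)=\text{const}\pm a\beta_1$, and the two excess risks sum to $2aR/n$.

The datasets differ in at most $m+k$ records, so Lemma 2.1 gives $\mathcal E\ge2\Phi(-1-k/2)\,aR/n$. For large $\mu n$, we have $a\ge cn(\mu n)^{-1/(\nu+1)}$. □
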